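# Attacker Engagement on a Fixed Network: Honeypot Placement and Ejection Timing When Not Being Ejected Is a Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who detects an intruder can delay ejection in order to study him in honeypots. If the honeypots stay in place, the delay itself tells the intruder where they are. We study the zero-sum game in which the defender chooses a secret placement and an ejection rule on a finite, strongly connected network. The attacker cannot see system types, but he may revisit systems and choose arbitrary hidden dwell times. When the amount of available information is exponentially distributed, we solve this game exactly, for arbitrary system costs and placement constraints. Its value is the positive part of the value of a one-shot placement game. For any information law with increasing hazard rate and a budget of $k$ honeypots, we find exactly when engagement is profitable. One scalar equation bounds the value from above, and the bound is asymptotically exact when honeypots are rare and damage rates stay bounded relative to it. For a known amount of information and identical systems, we determine the value within a factor of 32 at every network size. Finally, for exponential information and identical, fully connected systems, we solve the game in which the attacker can also fingerprint honeypots.

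## I. Introduction

An advanced persistent threat can remain in a network long after it has been detected, and sometimes the defender wants it to. Time spent in a honeypot exposes the attacker's tools, while time spent in a production system causes damage. Pawlick, Nguyen, Colbert and Zhu [1] formulated this trade-off as an optimal stopping problem. They showed that the defender should tolerate the attacker in normal systems until the information left to learn falls below a threshold.

### A. Honeypots That Stay in Place

The attacker in [1] never revisits a system. Each move leads to a honeypot with a fixed probability, all normal systems have the same cost, and the dwell time is a constant known to the defender. That paper leaves system-specific costs for future work. It also asks how the attacker's beliefs depend on the defender's strategy.

### B. Timing as a Signal

On a fixed network, placement, timing and beliefs cannot be treated separately. A defender who ejects quickly from normal systems tells a surviving attacker that he is probably in a honeypot, and he can avoid it afterwards. A patient defender lets him settle in a production system. Where should the honeypots go, when should the attacker be ejected, and how much is engagement then worth?

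### C. Contributions

1. For any information law with increasing hazard rate, we find the exact number of honeypots at which engagement becomes profitable, and an explicit upper bound on its value (Theorem 1).
2. For exponentially distributed information, we obtain the exact value and an optimal policy under arbitrary costs and placement constraints (Theorems 2 and 3).
3. We prove that the upper bound is asymptotically exact for rare honeypots, if damage rates are bounded relative to it (Theorem 4).
4. For the reward function of [1] and identical systems, we determine the value within a factor of 32 (Theorem 5).
5. For exponential information and identical, fully connected systems, we solve the game with fingerprinting (Theorem 6).

### D. Related Work

The closest work is [1]. Huang and Zhu [2] study engagement as a semi-Markov decision process. Horák, Zhu and Bošanský [3] model the attacker's beliefs in a one-sided partially observable game, and Hammar and Stadler [4] study a stopping game for intrusion response. Both compute strategies numerically. Honeypot selection without an ejection time is treated in [5], [6], and signaling with leaked evidence in [7]. We know of no earlier closed-form solution for joint placement and ejection against an attacker who can revisit systems.

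Several of our ingredients are classical. Non-revealing strategies come from Aumann and Maschler [8], and randomized stopping as a way to conceal information appears in [9]. Equalizing coverage across targets is standard in security games [10]. The exponential dwell times of Lemma 2 and the differential equation in Appendix D are analogues of the equalizing strategies for randomized ski rental [11]. Appendix E uses a form of exponential weighting [12].

## II. Problem Formulation

### A. Network and Information

Systems $1,\dots,n$ form a strongly connected directed graph. The defender $D$ secretly chooses a set $H$ of honeypots from a nonempty family $\mathcal H$. The other systems are normal. In a *budget network*, $\mathcal H$ consists of all sets of size at most $k$, where $1\le k\le n$.

As in [1], a honeypot at position $j$ yields information at rate $v_j>0$ and has upkeep $C_H^j\le0$. A normal system yields $C_N^j<0$ per unit time. We assume $v_j+C_H^j>0$. We rescale time at position $j$ by $v_j$, whatever its type, so that information always accrues at rate one. Define

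$$a_j=\frac{v_j+C_H^j}{v_j},\qquad c_j=\frac{-C_N^j}{v_j},\qquad b_j=a_j+c_j,\qquad r_j=\frac{c_j}{b_j}.$$

Thus $D$ earns $a_j$ per unit time if the attacker is in a honeypot at $j$, and loses $c_j$ if he is in a normal system there. The number $r_j$ is the honeypot probability at which position $j$ breaks even. A *uniform network* is a budget network in which $a_j=a$ and $c_j=c$ for all $j$.

The total information available is a random variable $Z>0$ with finite mean $U$. The players know only its law. We assume throughout that $\bar F(x)=\mathbb P(Z>x)$ is log-concave, that is, $Z$ has a weakly increasing hazard rate. Then $\bar F(x+y)/\bar F(x)$ is nonincreasing in $x$, so

$$\bar F(x+y)\le \bar F(x)\bar F(y).\tag{1}$$

Two cases are of special interest.

- In the *known case*, $Z\equiv U$. This is the information model of [1].
- In the *memoryless case*, $Z$ is exponential. The information collected so far does not tell $D$ how much remains.

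### B. Strategies

The attacker $A$ is persistent: he does not leave voluntarily. He cannot see system types and observes only that the engagement is still running. A pure strategy is therefore an *itinerary* $J:[0,\infty)\to\{1,\dots,n\}$, which gives his position at time $t$ if he is still present. It is right-continuous, follows edges, and has finitely many moves in bounded time. Every inference that $A$ could draw from his survival can be built into this plan. He may randomize over itineraries.

Let $x_j(t)$ be the total time that the itinerary spends at $j$ up to time $t$, and let $I(t)=\sum_{j\in H}x_j(t)$.

The defender uses a private random seed to choose $H$ and an ejection time $\tau$. Whether $\tau<t$ may depend only on the seed and on the itinerary before $t$. The engagement ends at the time $\zeta$ when $A$ is ejected or $I$ reaches $Z$, whichever is first. The seed, the itinerary and $Z$ are independent.

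We often specify an ejection rule by its probability of not having ejected by time $t$. Any nonincreasing, nonanticipating function that starts at one can serve as this probability: $D$ ejects when it falls below a uniform random number.

### C. Reward

The defender's expected reward and guaranteed value are

$$R=\mathbb E\int_0^{\zeta}\big(b_{J(t)}\mathbf 1\{J(t)\in H\}-c_{J(t)}\big)\,dt,\qquad \mathcal V=\sup_D\inf_A R .$$

Expected gains are at most $U\max_j a_j$, so $R$ is well defined in $[-\infty,\infty)$. Immediate ejection shows that $\mathcal V\ge0$.

A policy in [1] sets a deterministic deadline at each arrival, as a function of the residual information and the system type. Proposition 1 shows that revisits require a different kind of policy.

**Proposition 1.** *Consider the known case on a complete graph, with $H$ a uniformly random $k$-set and $1\le k\le n-2$. No policy of the above form guarantees a positive reward.*

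*Proof.* See Appendix A. ∎

## III. Analysis and Results

We first give one strategy for each player. We then show that the two match in the memoryless case.

### A. Two Basic Strategies

Let $\mathcal Q$ be the convex hull of the indicator vectors of the sets in $\mathcal H$. It is the set of attainable vectors $q$ with $q_j=\mathbb P(j\in H)$. Lemma 1 gives a policy under which survival carries no information.

**Lemma 1 (Non-Revealing Ejection).** *The defender can guarantee*

$$\kappa^*=U\max_{q\in\mathcal Q}\min_j\,(b_jq_j-c_j).\tag{2}$$

*Proof.* Draw $H$ with maximizing marginals $q$. Let the probability of not having ejected by time $t$ be $\bar F(t)/\bar F(I(t))$, or zero if $\bar F(t)=0$. Both $I(t)$ and $t-I(t)$ are nondecreasing, so log-concavity makes this ratio nonincreasing.

The information is unexhausted with probability $\bar F(I(t))$. Hence, for every $H$ and almost every $t$, the engagement is running at time $t$ with probability $\bar F(t)$. Against any itinerary,

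$$R=\int_0^\infty \bar F(t)\big(b_{J(t)}q_{J(t)}-c_{J(t)}\big)\,dt\ge\kappa^*.\qquad∎$$

For $\kappa>0$, define

$$q_j(\kappa)=\frac{r_j}{1-\mathbb E\,e^{-c_jZ/\kappa}}.\tag{3}$$

This function is continuous and strictly increasing, with limits $r_j$ at zero and $\infty$ at infinity.

On a complete graph, the attacker's *restart strategy* $(\pi,\kappa)$ proceeds in independent rounds. In round $i$ he draws a system $J_i$ from the distribution $\pi$, possibly the one he already occupies. He stays there for an exponential time $T_i$ of rate $c_{J_i}/\kappa$. Lemma 2 bounds what $D$ can earn against it.

**Lemma 2 (Restart Bound).** *Suppose that $\kappa>0$ and*

$$\gamma:=\max_{H\in\mathcal H}\sum_{j\in H}\frac{\pi_j}{q_j(\kappa)}\le1 .$$

*On a complete graph, the restart strategy holds every defender to at most $\kappa$. This remains true if $D$ may switch between feasible placements at any time, provided that the occupied system keeps its type and $D$ cannot foresee a move. On any strongly connected graph and for any $\kappa'>\kappa$, some attacker strategy holds every defender with a fixed placement to at most $\kappa'$.*

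*Proof.* Start with the complete graph. Let $t_i=T_1+\dots+T_i$ and $B_i=\mathbf 1\{\zeta\ge t_{i-1}\}$. Let $L_i$ be the time for which the engagement runs during round $i$.

Condition on the seed, the earlier rounds, $B_i=1$ and $J_i=j$. Let $\sigma$ be the further time that the engagement would last if $A$ never left $j$. Then $\sigma$ is independent of $T_i$. Also $L_i=\min(\sigma,T_i)$ and $B_{i+1}=\mathbf 1\{\sigma\ge T_i\}$. Because $T_i$ is exponential with rate $c_j/\kappa$, the conditional expectations satisfy

$$\mathbb E[c_jL_i]=\kappa\,\mathbb E[B_{i+1}].\tag{4}$$

If $j\in H$, then $\sigma$ is at most the residual information, which is stochastically at most $Z$ by (1). Therefore

$$\mathbb E[b_jL_i]\le b_j\,\mathbb E\min(Z,T_i)=\frac{\kappa}{q_j(\kappa)}.\tag{5}$$

Average over $J_i$ and then remove the conditioning. The expected reward of round $i$ is at most

$$\kappa\big(\gamma\,\mathbb EB_i-\mathbb EB_{i+1}\big)\le\kappa\big(\mathbb EB_i-\mathbb EB_{i+1}\big).$$

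These terms telescope. Summing is legitimate because total gains are integrable, so $R\le\kappa$. The argument uses only the placement in force just before $J_i$ is drawn. It therefore covers changes of placement.

On a general graph, use the parameter $\kappa'$, for which the corresponding $\gamma'$ is less than one. Begin each round with a walk to $J_i$ so fast that $D$ earns at most $(1-\gamma')\kappa'$ during it. Relations (4) and (5) apply once $A$ arrives. Round $i$ then yields at most $\kappa'(\mathbb EB_i-\mathbb EB_{i+1})$, and the sum telescopes again. ∎

**Remark 1.** Identity (4) says that the expected damage from waiting in a normal system equals $\kappa$ times the chance of a fresh draw. It holds for every ejection rule. This is why the bound does not need to track the attacker's beliefs.

### B. Profitability Threshold

Theorem 1 gives the number of honeypots that engagement requires.

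**Theorem 1 (Threshold and Upper Bound).** *In a budget network, $\mathcal V>0$ if and only if $k>\sum_j r_j$. In that case $\mathcal V\le\hat\kappa$, where $\hat\kappa$ is the unique positive solution of*

$$\sum_{j=1}^n\frac{r_j}{1-\mathbb E\,e^{-c_jZ/\hat\kappa}}=k.\tag{6}$$

*Proof.* See Appendix B. ∎

**Remark 2.** The threshold depends on neither the topology nor the law of $Z$.

### C. Value of the Game

Write $\{y\}_+=\max(y,0)$. Theorem 2 reduces the dynamic game to the one-shot game (2).

**Theorem 2 (Value).** *In the memoryless case, for every strongly connected graph and every family $\mathcal H$,*

$$\sup_D\inf_A R=\inf_A\sup_D R=\{\kappa^*\}_+ .$$

*In a budget network this equals*

$$\mathcal V=U\min\left\{\min_j a_j,\ \frac{\{k-\sum_j r_j\}_+}{\sum_j 1/b_j}\right\}.\tag{7}$$

*On a complete graph, the value is unchanged if $D$ may relocate honeypots as in Lemma 2, and a restart strategy is optimal for $A$ when $\kappa^*>0$.*

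*Proof.* See Appendix B. ∎

**Remark 3.** The attacker's belief is a distribution on a family that may be exponentially large. Nevertheless, the value is that of a static security game in which a covered target pays $Ua_j$ and an uncovered target costs $Uc_j$, with an option to decline play. The attacker's restart strategy is not static. In unscaled time, his rounds at system $j$ have mean length $\mathcal V/|C_N^j|$.

### D. Optimal Policy

Theorem 3 states an optimal policy. Under the conditions of part (b), it also shows that complete concealment is necessary.

**Theorem 3 (Defender's Policy).** *Consider the memoryless case with $\kappa^*>0$.*

*(a) The following policy is optimal. Draw $H$ with marginals that attain (2), and draw an independent exponential variable $Y$ of mean $U$. Eject $A$ when his total time in normal systems reaches $Y$.*

*(b) Suppose that the network is a complete budget network with $\hat\kappa\le U\min_ja_j$. Put $q_j=q_j(\hat\kappa)$, and let $A$ use the restart strategy $(q/k,\hat\kappa)$. Let $\mathcal G_i$ be the record of his first $i$ rounds, which end at time $t_i$. Under every optimal defender strategy, almost surely, for all $i\ge0$ and all $j$,*

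$$\mathbb P(\zeta\ge t_i\mid\mathcal G_i)=e^{-t_i/U},\qquad \mathbb P(j\in H\mid\mathcal G_i,\ \zeta\ge t_i)=q_j .$$

*Proof.* See Appendix C. ∎

**Remark 4.** In unscaled time, $D$ ejects from a normal system at rate $v_j/U$. This is the rate at which a honeypot in the same position would finish its work. The damage rates determine the placement and whether to engage at all, but they do not enter the timer.

## IV. Robustness Evaluation

We now drop memorylessness. We then give the attacker direct evidence about system types.

### A. General Information Laws

Theorem 4 shows that (6) gives the value when honeypots are rare.

**Theorem 4 (Rare Honeypots).** *Fix the law of $Z$, a constant $\Lambda>0$ and $\varepsilon>0$. There is $q_0>0$ such that every budget network with*

$$k>\sum_jr_j,\qquad \max_jc_j\le\Lambda\hat\kappa,\qquad \max_jq_j(\hat\kappa)\le q_0$$

*satisfies $(1-\varepsilon)\hat\kappa\le\mathcal V\le\hat\kappa$.*

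*Proof.* See Appendix D. ∎

**Remark 5.** In uniform networks, the hypotheses hold as $k/n\to0$ with $nr/k<1$ fixed. The policy gives each system its own random alarm, which counts the attacker's cumulative time there. Leaving and returning does not reset it.

### B. A Known Amount of Information

Theorem 5 treats the reward function of [1] at every honeypot density, including arbitrarily near the threshold.

**Theorem 5 (Known Information).** *Consider the known case on a uniform network. Let $q=k/n$ and $\delta=1-r/q$. If $\delta\le0$, then $\mathcal V=0$. Otherwise*

$$\frac{M}{32}\le\mathcal V\le M,\qquad M=U\min\left\{b\delta,\ \frac{c}{\ln(1/\delta)}\right\}.$$

*Proof.* See Appendix E. ∎

**Remark 6.** In our notation, the worst-case expression in [1, Corollary 1] is $U\min\{b\delta,\,qa\}$. It concerns an attacker with an announced constant dwell time who never revisits. At $\delta=q$ it is at least $M\ln(1/q)$. Applied to the present attacker, it can therefore overstate the value by an unbounded factor.

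### C. Fingerprinting

Suppose that, while $A$ is in a honeypot, he exposes it at rate $f\ge0$. Both players observe an exposure. The honeypot is then withdrawn, and $A$ continues among the remaining systems. His strategy may depend on all earlier exposures. Theorem 6 gives the value of this game.

**Theorem 6 (Fingerprinting).** *In the memoryless case on a complete uniform network with $k<n$, the game with exposures has value $\mathcal V_{n,k}$, where $\mathcal V_{n,0}=0$ and*

$$\mathcal V_{n,k}=\frac{\big\{k\,(a+f\,\mathcal V_{n-1,k-1})-(n-k)\,c\big\}_+}{n\,(f+1/U)}.$$

*An optimal policy places the honeypots uniformly and never moves them. It ejects from normal systems at rate $f+1/U$, and ejects at once when the value of the remaining network is zero.*

*Proof.* See Appendix F. ∎

## V. Numerical Example

The network illustrated in [1] has 20 systems, 4 of which are honeypots. We use these sizes with our own parameters $a=1$, $c=0.1$ and $U=10$. By Theorem 1, engagement is profitable once $k\ge2$.

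In the memoryless case, the value for $k=4$ is $1.2$. On the complete graph, fingerprinting at rate $f=0.1$ lowers it to about $0.64$, and $D$ ejects immediately after a third exposure. In the known case, Lemma 1 and Theorem 1 place the value between $1.2$ and $1.65$. The expression from [1] gives $2$.

Now let 16 systems have $c_j=0.05$ and let 4 have $c_j=1$. The memoryless value is about $0.72$. Each cheap system is a honeypot with probability about $0.116$, and each expensive one with probability about $0.536$. The ejection timer is the same as before.

## VI. Discussion of Results

On a fixed network, an ejection policy must limit damage while also protecting the secrecy of the placement. With memoryless information, one exponential timer does both optimally, and the remaining design problem is static. On a complete graph, relocating honeypots then adds nothing.

For other information laws we have determined the threshold exactly, but the value only asymptotically or within a constant factor. In particular, the exact value for a known amount of information at a fixed honeypot density remains open. Our upper bounds on incomplete graphs use arbitrarily fast movement. If every hop takes a minimum time, the defender's guarantees still hold, but a placement adapted to the topology may do better.

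## Appendix A: Proof of Proposition 1

Let $\theta(u,N)$ be the deadline in a normal system when the residual information is $u$. Fix $0<\varepsilon<U/k$.

Suppose first that $\theta(U-i\varepsilon,N)=0$ for all $i\in\{0,\dots,k\}$. Let $A$ visit systems $1,\dots,k+1$ for time $\varepsilon$ each. He is ejected no later than his first arrival at a normal system. Hence $R\le k\varepsilon\max_ja_j$.

Otherwise, let $i$ be the least index with $\theta(U-i\varepsilon,N)>0$. Let $A$ visit systems $1,\dots,i$ for time $\varepsilon$ each. He then alternates forever between $i+1$ and $i+2$, with dwell times below that deadline.

If $D$ always ejects during the first $i$ visits, the same bound on $R$ holds. If not, $A$ survives those visits when $1,\dots,i$ are honeypots. With positive probability this occurs while $i+1$ and $i+2$ are normal. He is then never ejected, so $R=-\infty$. Letting $\varepsilon\to0$ completes the proof.

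## Appendix B: Proofs of Theorems 1 and 2

### A. Theorem 1

In a budget network, $\mathcal Q=\{q\in[0,1]^n:\sum_jq_j\le k\}$. If $k>\sum_jr_j$, some $q\in\mathcal Q$ has $q_j>r_j$ for every $j$. Lemma 1 then gives $\mathcal V>0$.

For $\kappa>0$, take $\pi_j=q_j(\kappa)/\sum_lq_l(\kappa)$. Then $\gamma=k/\sum_lq_l(\kappa)$. If $k\le\sum_jr_j$, Lemma 2 applies for every $\kappa>0$, so $\mathcal V=0$. Otherwise, the monotonicity and limits of (3) give a unique solution $\hat\kappa$ of (6), and Lemma 2 applies at $\hat\kappa$.

### B. Theorem 2

Lemma 1 and immediate ejection give the lower bound. By the minimax theorem for the finite game (2), there is a probability vector $w$ such that

$$\sum_{j\in H}w_jb_j\le\frac{\kappa^*}{U}+\sum_jw_jc_j\qquad\text{for all }H\in\mathcal H.$$

For exponential $Z$, equation (3) reads $q_j(\kappa)=(\kappa/U+c_j)/b_j$. Take any $\kappa>0$ with $\kappa\ge\kappa^*$, and set

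$$\pi_j=\frac{w_j(\kappa/U+c_j)}{\kappa/U+\sum_lw_lc_l}.$$

For every feasible $H$,

$$\sum_{j\in H}\frac{\pi_j}{q_j(\kappa)}=\frac{\sum_{j\in H}w_jb_j}{\kappa/U+\sum_lw_lc_l}\le1.$$

Lemma 2 now gives the upper bound and both claims about complete graphs.

In a budget network, a level $y\ge0$ satisfies $y\le\kappa^*/U$ exactly when the numbers $(y+c_j)/b_j$ are at most one and sum to at most $k$. This gives (7).

## Appendix C: Proof of Theorem 3

For exponential $Z$, the ratio in Lemma 1 is $e^{-(t-I(t))/U}$. This is the policy in (a), which is optimal by Theorem 2.

For (b), equation (7) gives $\mathcal V=\hat\kappa$. An optimal defender earns at least $\hat\kappa$ against every itinerary and at most $\hat\kappa$ against the restart strategy. This has two consequences. First, the reward equals $\hat\kappa$ against almost every itinerary that $A$ draws. Second, the conditional inequalities in Lemma 2 are almost surely equalities. In particular, $|H|=k$, and $D$ does not eject from a honeypot before the information is exhausted.

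Equality in (5) gives $\hat\kappa\sum_i\mathbb EB_i\le U\max_jb_j$, so $\mathbb EB_i\to0$. Define

$$m^i=\mathbb P(\zeta\ge t_i\mid\mathcal G_i),\qquad m_j^i=\mathbb P(\zeta\ge t_i,\ j\in H\mid\mathcal G_i).$$

Condition on $\mathcal G_i$ and on $J_{i+1}=j$, which has positive probability. By (4), equality in (5), and telescoping, the expected reward after $t_i$ is $\hat\kappa\,m_j^i/q_j$. The expected reward before $t_i$ does not depend on $j$, and the two add up to $\hat\kappa$. Hence $m_j^i/q_j$ does not depend on $j$. Since $\sum_jm_j^i=km^i$ and $\sum_jq_j=k$, we obtain

$$m_j^i=q_jm^i .$$

Finally, $D$ does not eject from honeypots, so $m^i_{J_i}=m^{i-1}_{J_i}e^{-T_i/U}$. Dividing by $q_{J_i}$ gives $m^i=m^{i-1}e^{-T_i/U}$. Since $m^0=1$, both claims follow.

## Appendix D: Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, divide all payoffs by $\hat\kappa$, so that $\hat\kappa=1$ and $c_j\le\Lambda$. Write $q_j=q_j(1)$ and $\eta=(\max_jq_j)^{1/2}$, and assume $\eta\le1$.

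### A. Alarm Distributions

Let $T_j$ be exponential with rate $c_j$ and independent of $Z$. Define

$$s_j(x)=\frac{\mathbb E\bar F(x+T_j)}{\mathbb E\bar F(T_j)},\qquad g_j=b_jq_j=\frac{c_j}{\mathbb E\bar F(T_j)}=\frac1{\mathbb E\min(Z,T_j)}.$$

The function $s_j$ is an absolutely continuous survival function. Differentiation gives

$$-s_j'=g_j\bar F-c_js_j\quad\text{almost everywhere}.\tag{8}$$

Since $c_j\le\Lambda$, we have $1/U\le g_j\le B$ for a constant $B$ that depends only on $\Lambda$ and the law of $Z$. By (1), $s_j\le\bar F$. Thus $-s_j'\ge(g_j-c_j)s_j$, and Jensen's inequality gives

$$g_j-c_j=g_j\,\mathbb Ee^{-c_jZ}\ge e^{-\Lambda U}/U .$$

A log-concave survival function has an exponential tail. We can therefore fix $0<h\le e^{-\Lambda U}/U$ with $C=\mathbb Ee^{hZ}<\infty$. Then

$$s_j(x)\le e^{-hx},\qquad 1-s_j(x)\le Bx,\qquad \bar F(x)\le Ce^{-hx}.\tag{9}$$

### B. Policy

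We use the following result of Srinivasan [13]. If $q\in[0,1]^n$ has integer sum $k$, there is a random $k$-set $H$ with $\mathbb P(j\in H)=q_j$ and $\mathbb P(j,l\in H)\le q_jq_l$ for $j\ne l$.

Draw such a set. Independently give each system $j$ an alarm, which rings when $x_j$ reaches a random level with survival function $s_j$. Eject as soon as the alarm of a normal system has rung or two alarms have rung.

### C. Reward

Fix an itinerary and suppress the argument $t$. Put

$$G=\prod_is_i(x_i),\qquad G_l=\prod_{i\ne l}s_i(x_i)\le e^{-h(t-x_l)}.$$

The function $G$ decreases from one to zero. By (8),

$$\int_0^\infty\big(g_J\bar F(x_J)G_J-c_JG\big)\,dt=1.\tag{10}$$

We compare this integrand with the true reward rate, $b_J\mathbb P(\zeta>t,J\in H)-c_J\mathbb P(\zeta>t)$.

If the engagement is running, then either no alarm has rung, or exactly one alarm $l$ has rung with $l\in H$ and $Z>x_l$. By (9),

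$$\mathbb P(\zeta>t)\le G+\sum_lq_l\big(1-s_l(x_l)\big)G_l\bar F(x_l)\le G+\eta^2BC\,te^{-ht}.\tag{11}$$

If $J\in H$ and no other alarm has rung, $D$ has not ejected. Given $J\in H$, the time spent in other honeypots has mean at most $\eta^2t$. By Markov's inequality, it exceeds $\eta$ with probability at most $\eta t$. Hence

$$b_J\mathbb P(\zeta>t,J\in H)\ge g_JG_J\bar F(x_J+\eta)-\eta BC\,te^{-ht}.\tag{12}$$

It remains to remove the shift by $\eta$. For $z>0$, the set $[z-\eta,z)\cap[0,x]$ has length at most $x\min(1,\eta/z)$. Summing over systems shows that the time up to $t$ during which $x_J\in[z-\eta,z)$ is at most $t\min(1,\eta/z)$. Integration by parts then gives

$$\begin{aligned}\int_0^\infty\big(\bar F(x_J)-\bar F(x_J+\eta)\big)G_J\,dt&\le\mathbb E\Big[e^{hZ}\int_0^\infty\mathbf 1\{Z-\eta\le x_J<Z\}\,e^{-ht}dt\Big]\\&\le\frac1h\,\mathbb E\big[e^{hZ}\min(1,\eta/Z)\big].\end{aligned}$$

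Combining this with (10)–(12),

$$R\ge1-\frac Bh\,\mathbb E\big[e^{hZ}\min(1,\eta/Z)\big]-\frac{BC(\eta+\Lambda\eta^2)}{h^2}.$$

The right side depends only on $\eta$, $\Lambda$ and the law of $Z$. By dominated convergence it tends to one as $\eta\to0$.

## Appendix E: Proof of Theorem 5

Theorem 1 covers $\delta\le0$. Let $0<\delta<1$, and rescale time and payoffs so that $U=b=1$. Then $c=q(1-\delta)$, and (6) gives $\hat\kappa=c/\ln(1/\delta)$. Thus $M=\min(\delta,\hat\kappa)$.

### A. Upper Bound

Theorem 1 gives $\mathcal V\le\hat\kappa$. Next, let $A$ repeat a closed tour that spends time $\varepsilon$ at each system and at most $\varepsilon^2$ in transit. Then $I(t)\le(q+\varepsilon)t+O(\varepsilon)$, uniformly in $t$ and $H$. Since $I(\zeta)\le1$,

$$I(\zeta)-c\zeta\le1-\frac{c}{q+\varepsilon}+O(\varepsilon).$$

Letting $\varepsilon\to0$ gives $\mathcal V\le\delta$.

### B. Policy

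Arrange the systems in a cycle, without regard to the graph. Let $H$ be a uniformly random arc of $k$ consecutive systems. Divide the cycle into consecutive *zones* whose sizes lie in $[k,2k)$. An arc meets at most two zones, and it meets a given zone with probability at most $3q$.

Let $X_z(t)$ be the time spent in zone $z$. The defender ejects no later than the first time $T$ at which some $X_z$ equals $1/2$. This time is finite, and no placement exhausts its information before it.

Before $T$, the policy slightly favors the survival of placements that meet heavily used zones. Set

$$\beta=4\ln(1+2/\delta),\qquad \rho=\frac{\delta}{6q},\qquad \psi(u)=\frac\delta2\big\{e^{\beta u}-1\big\}_+ .$$

Let $\Phi(t)$ be the least $\phi\ge0$ with $\sum_z\psi(X_z(t)-\phi)\le\rho$, and put $y_z=\psi(X_z-\Phi)$. The function $\Phi$ is nondecreasing and 1-Lipschitz. Also, $\sum_zy_z=\rho$ whenever $\Phi>0$.

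Write $y(t)$ for the value of $y_z$ in the occupied zone. Define

$$G(t)=\exp\Big(-\beta\int_0^t(\delta/2+y)\Big),\qquad S_H=G\Big(1+\sum_{z\text{ meets }H}y_z\Big).$$

Almost everywhere, $y_z'\le\beta(\delta/2+y)$ in the occupied zone, and $y_z'\le0$ in the others. Hence $S_H'\le0$. Since $S_H(0)=1$, the defender can use $S_H$ as the probability of not having ejected.

### C. Reward

The reward rate at a time $t<T$ is $\mathbb E[S_H\mathbf 1\{J\in H\}]-c\,\mathbb ES_H$. It is at least

$$G\big[q(1+y)-c(1+3q\rho)\big]=G\big[qy+q\delta-c\delta/2\big]\ge qG\,(y+\delta/2)=-\frac q\beta G'.$$

Thus $R\ge(q/\beta)(1-G(T))$.

To bound $G(T)$, let $\Psi(u)=\int_{-\infty}^u\psi$ and define

$$P=\rho\Phi+\sum_z\Psi(X_z-\Phi).$$

Then $P(0)=0$, and almost everywhere $P'=y+\Phi'(\rho-\sum_zy_z)=y$. At time $T$ some zone has $X_z=1/2$. Since $\psi(1/4)=1$,

$$\int_0^Ty=P(T)\ge\rho\Phi(T)+\Psi\big(1/2-\Phi(T)\big)\ge\int_0^{1/2}\min(\psi,\rho)\ge\frac{\min(1,\rho)}4 .$$

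So $G(T)\le e^{-L}$ with $L=\beta\min(1,\rho)/4$. The inequality $1-e^{-L}\ge L/(1+L)$ yields

$$\frac1R\le\frac\beta q+\max\Big(\frac4q,\frac{24}\delta\Big).$$

Put $\ell=\ln(1/\delta)$. Then $q/\hat\kappa=\ell/(1-e^{-\ell})\ge1+\ell/2$. It follows that $1/q\le1/\hat\kappa$ and $\beta\le4(\ln3+\ell)\le8q/\hat\kappa$. Hence $1/R\le8/M+24/M$, as required.

## Appendix F: Proof of Theorem 6

We use induction on $k$, including the claim about the policy. The case $k=0$ is immediate. Let $W=\mathcal V_{n-1,k-1}$ and $U_f=(f+1/U)^{-1}$.

Consider the game stopped at the first exposure, with a terminal payment $W$ for that exposure. The expected payment is $fW$ times the expected time spent in honeypots. The stopped game is therefore the memoryless game with mean $U_f$ and honeypot reward rate $a+fW$. By Theorem 2, its value is the stated expression for $\mathcal V_{n,k}$.

Let $A$ play an $\varepsilon$-optimal strategy in the stopped game. After an exposure, let him start an independent $\varepsilon$-optimal strategy on the remaining network. At most $k-1$ honeypots remain, and the residual information is again exponential with mean $U$. The continuation reward is thus at most $W+\varepsilon$. The total is at most $\mathcal V_{n,k}+2\varepsilon$.

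If $\mathcal V_{n,k}=0$, the defender attains it by immediate ejection. Otherwise, let $D$ place the honeypots uniformly and eject from normal systems at rate $1/U_f$. This is optimal in the stopped game by Theorem 3(a).

For every $H$, the stopped game then lasts beyond time $t$ with probability $e^{-t/U_f}$. The density of a first exposure at time $t$ is therefore $fe^{-t/U_f}\mathbf 1\{J(t)\in H\}$. Given the itinerary and that exposure, the other $k-1$ honeypots are uniform among the remaining systems. By induction, $D$ secures $W$ from then on without moving them. The policy therefore guarantees $\mathcal V_{n,k}$.
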